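# A Stable Cavity Solution with the Wrong Threshold: Random SAT with Two Clause Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mertens, Mézard and Zecchina placed the threshold of random $K$-SAT at the zero of the survey propagation complexity, and supported this prediction with two stability tests. The prediction is now a theorem for every $K\ge3$. We prove that it does not extend to two clause lengths, and that the tests miss the failure. For large $K$, we take $K$-clauses at a density inside the window between condensation and unsatisfiability, and add clauses of length $K2^K$. We determine, to leading order in $K$, the density of long clauses at which the complexity first vanishes and the density at which the formula becomes unsatisfiable. The first exceeds the second by a factor which approaches $1/\ln2$ at the upper end of the window. The cavity solution passes both tests, with stability parameters tending to zero, and no other solution of the cavity equations does better at this order.

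*Key words:* Satisfiability; Mixed Clause Lengths; Survey Propagation; Stability; Condensation

## 1 Introduction

A random SAT formula on $N$ Boolean variables is a conjunction of independent clauses. A $k$-clause is the OR of $k$ distinct, uniformly chosen variables, each negated with probability $1/2$. We say that $k$-clauses have density $\alpha_k$ if their number is Poisson with mean $\alpha_kN$. The threshold problem asks for which densities a solution exists with high probability (w.h.p.) as $N\to\infty$.

For a single length $K$, the cavity method [2] proposes an answer, formulated as Conjecture 1 by Mertens, Mézard and Zecchina [1]. One solves the survey propagation (SP) equations in distribution and finds the density at which the complexity $\Sigma$ vanishes. The main evidence offered in [1] is that the solution is stable there, both to iteration and to bug proliferation, in the sense of [3,4].

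This conjecture has been proved. Interpolation gave upper bounds [5,6], Coja-Oghlan and Panagiotou located the threshold up to $o(1)$ [7], and Ding, Sly and Sun settled all large $K$ [8]. Following Carenini's proof that the threshold exists [11] and Panchenko's variational formula [12], Achlioptas and Vorobyev settled every $K\ge3$ [9,10]. They also showed that the threshold is obtained by optimizing the complexity over trial distributions.

There remains the principle behind the conjecture, that a stable zero of the complexity is the threshold. Physicists know that local stability need not exclude a distant, better solution, and that mixing interactions of very different orders can add levels of replica symmetry breaking, as in spherical models [13]. A rigorous failure of the one-step ansatz is known for MAX-NAE-SAT, where it is caused by an instability [14]. We know of no earlier proof that a *stable* SP solution gives the wrong satisfiability threshold.

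The present paper gives one. We mix $K$-clauses of density $\alpha$ with $L$-clauses of density $\beta$, where
$$\varepsilon=2^{-K},\qquad L=K2^K,\qquad \alpha=2^K\ln2-\tfrac12\ln2-a,\qquad \beta=2^{L-K}b .\tag{1}$$
We fix $a\in(\frac12,1]$, consider $b\in[0,2]$, and take $K$ large. Up to $o(1)$, the $K$-clauses alone become unsatisfiable at $a=\frac12$ [7] and condense at $a=\ln2$ [15].

We prove that the complexity first vanishes at $b=a+o(1)$, on a solution which passes both stability tests. Neither another solution nor a trial distribution makes it vanish earlier at this order.

We also compute the true threshold. It lies at $b=b_c(a)+o(1)$, where
$$b_c(a)=\begin{cases}z_a\ln2,& \frac12<a\le\ln2,\\ a,& a\ge\ln2,\end{cases}\qquad\text{and } z_a\in(\tfrac12,1]\text{ solves } a=1-z_a+z_a\ln(2z_a).\tag{2}$$
Thus SP overestimates the number of long clauses that can be added for every $a\in(\frac12,\ln2)$. The excess approaches 44% as $a\downarrow\frac12$ (Table 1).

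The function $\varepsilon b_c(a)$ is the large $K$ entropy predicted for $K$-SAT in [16]. Our derivation uses several known ideas: locally maximal solutions [17], solutions with atypically few free variables [18], and an exchange of short clauses for long ones, which is also used in recent threshold proofs (see [10, Sect. 1.7]). Negative moments and bounds on exceptional pairs are used in [15] below condensation.

Sect. 2 sets up the equations. Sect. 3 locates the zero of the complexity and Sect. 4 checks its stability. Sect. 5 computes the true threshold. The results are collected as two theorems in Sect. 6, and an appendix supplies one estimate. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$, and $K$ is always sufficiently large. The limit $N\to\infty$ is taken first.

## 2 Background

### 2.1 Survey propagation equations

Sums over $k$ run over $\{K,L\}$. Let $\nu$ be a law on $[0,1)$. It describes the probability $\zeta$ that a variable is forced to violate a given clause. A $k$-clause sends the survey $\eta=\zeta_1\cdots\zeta_{k-1}$, where the $\zeta_i$ are independent with law $\nu$. We always write $\phi=-\ln(1-\eta)$.

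The surveys reaching a variable with a given sign form a Poisson process of intensity
$$\Lambda=\sum_k\frac{k\alpha_k}{2}\,\mathrm{Law}(\zeta_1\cdots\zeta_{k-1}).$$
Let $x$ and $y$ be the sums of $\phi$ over two independent such processes, and let $R\nu$ be the law of
$$\zeta(x,y)=\frac{e^x-1}{e^x+e^y-1}.$$
An *SP solution* is a law with $R\nu=\nu$. For one clause length these are Eqs. (7,9) of [1]. A law is *nontrivial* if it is not $\delta_0$.

### 2.2 Complexity

Write $m_\ell=\int\zeta^\ell\,d\nu$. We call $\nu$ a *trial law* if $m_1\le\frac12$ and $\sum_{\ell\ge1}m_\ell/\ell<\infty$. The first condition reflects the symmetry between the two values of a variable. The complexity of a trial law is
$$\Sigma(\nu)=\mathbb E\ln\left(e^{-x}+e^{-y}-e^{-x-y}\right)+\sum_k(k-1)\alpha_k\sum_{\ell\ge1}\frac{m_\ell^k}{\ell}.\tag{3}$$
For an SP solution with one clause length this is Eq. (18) of [1].

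**Lemma 1.** *For every SP solution, $x$ has all exponential moments, and so does $\phi$ under $\Lambda$. Every SP solution is a trial law.*

*Proof.* Let $\Gamma$ be the mass of $\Lambda$. Since $\zeta(x,y)\le1-e^{-x}$, we have $\Lambda(\phi>s)\le\Gamma\,\mathbb P(x>s)^2$. Choose $s_0$ with $\Gamma\,\mathbb P(x>s_0)\le\frac12$. For finite $Y$ put $A(u)=\mathbb Ee^{u\min(x,Y)}-1$. Then
$$\ln(1+A(u))\le\int_0^Yue^{us}\Lambda(\phi>s)\,ds\le\Gamma(e^{us_0}-1)+\tfrac12A(u).$$
This excludes $A(u)=1$ on an interval $[0,u_0]$ independent of $Y$. By continuity $A(u_0)<1$, so $\mathbb Ee^{u_0x}\le2$.

If $\mathbb Ee^{ux}<\infty$, then $\Lambda(\phi>s)$ decays at least like $e^{-2us}$, and so $\mathbb Ee^{3ux/2}<\infty$. Iterating gives all exponential moments. Finally $\sum m_\ell/\ell\le\mathbb Ex$, and $\zeta(x,y)+\zeta(y,x)\le1$ gives $m_1\le\frac12$. ∎

### 2.3 Physical interpretation

The following picture motivates the example and is not used in the proofs. The $K$-clauses have about $\exp(N\varepsilon[a-1+z-z\ln(2z)])$ clusters with $z\varepsilon N$ free variables. The long clauses act as a random sieve which keeps each solution with probability $e^{-b\varepsilon N}$. For $a<\ln2$, the threshold is therefore set by the largest clusters that exist, those with $z=z_a$.

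SP can describe this in two ways. It can leave a fraction of order $\varepsilon$ of the variables unconstrained. Then long clauses almost never send a warning, and $\Sigma\simeq\varepsilon(a-\frac12)$. Or it can constrain nearly all variables and obtain $\Sigma\simeq\varepsilon(a-b)$. This second count is dominated by clusters with $z=1$, which do not exist when $a<\ln2$.

## 3 Statistical analysis

In this section $\alpha_L=\beta$ and $\alpha_K=\vartheta\alpha$, with $0<\vartheta\le1$. Estimates are uniform in $\vartheta$, in $b\in[0,2]$ and in the trial law. For the Poisson differentiation, Mecke and Poincaré formulas, see [19].

### 3.1 Moment expansion of the complexity

Put $w_\ell=\int\eta^\ell d\Lambda=w_\ell^K+w_\ell^L$, where
$$w^K_\ell=K\vartheta\alpha\varepsilon\,(2m_\ell)^{K-1},\qquad w^L_\ell=Kb\,(2m_\ell)^{L-1},\qquad w_\ell\le3K(2m_\ell)^{K-1}.\tag{4}$$
Then $\mathbb Ex=\sum_\ell w_\ell/\ell$ and $\mathbb Ee^{-x}=e^{-w_1}$. For $c\in\{0,1\}$ define
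$$S_c=\ln\left(e^{-x}+e^{-y}-ce^{-x-y}\right),\qquad \xi_c=\frac{e^x-c}{e^x+e^y-c},\qquad n^c_\ell=\int_0^1\mathbb E_{t\Lambda}\,\xi_c^\ell\,dt,$$
where $\mathbb E_{t\Lambda}$ uses the intensity $t\Lambda$. Inserting a survey $\eta$ into $y$ adds $\ln(1-\eta\xi_c)$ to $S_c$ (compare [9, Sect. 3]). Integrating over $t$ gives
$$\mathbb ES_c=\ln(2-c)-2\sum_\ell\frac{w_\ell n_\ell^c}{\ell}.\tag{5}$$
Set $T^c_\ell=\frac2\ell\sum_kw^k_\ell\left[(1-\frac1k)m_\ell-n_\ell^c\right]$. We obtain two expansions,
$$\Sigma=\sum_\ell T_\ell^1=\ln2+\mathbb E\ln\Big(1-\frac1{e^x+e^y}\Big)+\sum_\ell T^0_\ell .\tag{6}$$

We first bound their tails. The function $f_j(x)=\sum_{\ell\le j}(1-e^{-x})^\ell/\ell$ is increasing and concave, with $f_j(0)=0$ and $f_j(x)\le x$. In particular it is subadditive. Since $\xi_c\le1-e^{-x}/(2-c)$, it follows that
$$\sum_{\ell\le j}\frac{n^c_\ell}\ell\le\ln(2-c)+\frac12\sum_{\ell\le j}\frac{w_\ell}\ell\qquad\text{for all }j.$$
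Summing by parts against the decreasing sequence $\min(w_\ell,w_{j+1})$ gives
$$2\sum_{\ell>j}\frac{w_\ell n^c_\ell}\ell\le w_{j+1}\Big(2\ln(2-c)+\sum_{\ell\le j}\frac{w_\ell}\ell\Big)+\sum_{\ell>j}\frac{w_\ell^2}\ell .$$
If $w_\ell\le\frac14$ then $w_\ell\le m_\ell$. This is clear when $m_\ell\ge\frac14$, and follows from (4) otherwise. Hence, whenever $w_{j+1}\le\frac14$,
$$\sum_{\ell>j}T^c_\ell\ge\frac12\sum_{\ell>j}\frac{w_\ell m_\ell}\ell-w_{j+1}\Big(2\ln(2-c)+\sum_{\ell\le j}\frac{w_\ell}\ell\Big).\tag{7}$$
Taking $c=1$ and $j=0$ shows that *a nontrivial trial law with $w_1\le\frac14$ has $\Sigma>0$.*

From now on $c=0$, and we drop this superscript. By symmetry $n_1=\frac12$. Inserting a survey $\eta$ changes $\xi_0$ by at most $\eta$, so the Poincaré inequality gives
$$\mathbb E_{t\Lambda}\,\xi_0^2\le\tfrac14+2tw_2,\qquad \tfrac14\le n_2\le\tfrac14+w_2.\tag{8}$$
With $s=2m_1$ and $g_k(s)=ks^{k-1}-(k-1)s^k\in[0,1]$, the first term of the expansion is
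$$T_1=-\vartheta\alpha\varepsilon\,g_K(s)-b\varepsilon\,g_L(s).\tag{9}$$
Finally, $h=1/(e^x+e^y)$ satisfies $h\le\frac14(e^{-x}+e^{-y})\le\frac12$ and $h^2\le\frac14e^{-x-y}$. As $-\ln(1-h)\le h+h^2$,
$$0\le-\mathbb E\ln(1-h)\le\psi(w_1),\qquad\psi(w)=\tfrac12e^{-w}+\tfrac14e^{-2w}.\tag{10}$$

### 3.2 A lower bound for all trial laws

**Lemma 2.** *Let $w_1>\frac14$. If $m_2\le0.3$, then $\sum_{\ell\ge2}T_\ell\ge-\frac12\varepsilon\ln2-o(\varepsilon)$. If $m_2>0.3$, then $\sum_{\ell\ge2}T_\ell\ge w_2/(40\sqrt K)$.*

*Proof.* The second case is treated in the appendix. In the first case, (4) and (8) give $n_2\le\frac14+O(K\,0.6^K)$. The inequality $(k-1)m^k-km^{k-1}n\ge-n^k$ then yields
$$T_2\ge-\tfrac12\sum_k\alpha_kn_2^k\ge-\tfrac12\varepsilon\ln2-o(\varepsilon).$$
By (4), $w_1>\frac14$ forces $m_1=\frac12-o(1)$. Integrating $(\zeta-\frac12)^2(1-\zeta)\ge0$ gives
$$m_3\le2m_2-\tfrac54m_1+\tfrac14\le0.23 .$$
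So $w_3=O(K\,0.46^K)$, and (7) with $j=2$ gives $\sum_{\ell\ge3}T_\ell\ge-o(\varepsilon)$. ∎

**Proposition 3.** *Fix $a\in(\frac12,1]$. If a nontrivial trial law has $\Sigma\le0$, then*
$$b\ge a-o(1),\qquad m_2\le0.3,\qquad e^{-w_1}\le2\varepsilon e^{-\sqrt K}.\tag{11}$$

*Proof.* We know that $w_1>\frac14$. Since $1-s\le-\ln s$,
$$g_k(s)\le s^{k-1}\left(1-\ln s^{k-1}\right)\le2s^{(k-1)/2}.\tag{12}$$
Put $v=\vartheta s^{K-1}$. Then $\vartheta g_K(s)\le v(1-\ln v)$ and $w_1^K=K\alpha\varepsilon v$. Also $\ln2-\alpha\varepsilon=\varepsilon(a+\frac12\ln2)$. Combining (6), (9), (10) and Lemma 2 gives
$$\Sigma\ge\varepsilon\big(a-bg_L(s)-o(1)\big)+\big[\alpha\varepsilon(1-v+v\ln v)-\psi(w_1)\big]+\mathbf 1_{m_2>0.3}\,\frac{w_2}{40\sqrt K}.\tag{13}$$

If $v<K^{-1/2}$, the square bracket is at least $\ln2-\psi(\frac14)-o(1)>0.1$. If $K^{-1/2}\le v<1-K^{-2}$, it is at least $\frac14K^{-4}-e^{-\sqrt K/2}$, because $1-v+v\ln v\ge\frac12(1-v)^2$. Either case gives $\Sigma>0$.

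So $v\ge1-K^{-2}$. This implies $\vartheta\ge1-K^{-2}$ and $e^{-w_1^K}\le\varepsilon(1+o(1))$. The first two terms of (13) are now at least $-O(\varepsilon)$. If $m_2>0.3$, the last term is at least $0.6^K$, which is impossible. Therefore $m_2\le0.3$, and (13) becomes
$$a\le\tfrac12e^{-w_1^L}+bg_L(s)+o(1).$$
By (12), $bg_L(s)\le2\sqrt{bw_1^L/K}$. Since $a>\frac12$ is fixed, we must have $w_1^L\ge\sqrt K$. Then $a\le b+o(1)$, and (11) follows. ∎

### 3.3 A solution with zero complexity

**Proposition 4.** *Fix $a\in(\frac12,1]$ and let $\vartheta=1$. For some $b=a+o(1)$ there is a nontrivial SP solution with $\Sigma=0$.*

*Proof.* We use an invariant class with a bound on $\int(1-\zeta)^{-1}d\nu$, as in [9]. Let $\mathcal C$ consist of the laws with
$$\tfrac12\Big(1-\frac1{KL}\Big)\le m_1\le\tfrac12,\qquad m_2\le\tfrac14+K^{-2},\qquad\sum_{\ell\ge0}m_\ell\le3 .$$
This set is convex and weakly compact, and it contains $\delta_{1/2}$.

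Let $\nu\in\mathcal C$ and $b\in[\frac14,2]$. By (4), $e^{-w_1}\le\varepsilon e^{-K/5}\le1/(KL)$. The ratio $w_\ell/m_\ell$ decreases in $\ell$, and $m_3\le0.23$ as in Lemma 2. Hence
$$\sum_{\ell\ge2}w_\ell=O(K\,0.6^K),\qquad\sum_{\ell\ge3}w_\ell=O(K\,0.46^K)=o(\varepsilon).$$
The mean of $R\nu$ is $\frac12\left(1-\mathbb E(e^x+e^y-1)^{-1}\right)$, which lies in $[\frac12(1-e^{-w_1}),\frac12]$. Its second moment is at most $\frac14+2w_2$, by (8) and $\xi_1\le\xi_0$. Also
$$\mathbb E\,\frac1{1-\zeta(x,y)}\le1+\mathbb Ee^{x-y}=1+\exp\sum_{\ell\ge2}w_\ell\le3 .$$
Thus $R\nu\in\mathcal C$.

We now evaluate (6) on $\mathcal C$. Since $1-g_k(s)\le k^2(1-s)^2$, we have $T_1=-\alpha\varepsilon-b\varepsilon+o(\varepsilon)$. Both $m_2$ and $n_2$ equal $\frac14+O(K^{-2})$, so
$$T_2=\tfrac12\alpha m_2^{K-1}\big((K-1)m_2-Kn_2\big)+O(w_2^L)=-\tfrac12\varepsilon\ln2+o(\varepsilon).$$
The terms with $\ell\ge3$ and the term (10) contribute $o(\varepsilon)$. Therefore $\Sigma=\varepsilon(a-b+o(1))$, uniformly.

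It follows that $(\nu,b)\mapsto(R\nu,\;b+\Sigma/\varepsilon)$ maps $\mathcal C\times[\frac14,2]$ into itself. This map is continuous. Indeed the law of $x$ depends continuously on $(\nu,b)$, and one can pass to the limit in (3) because $|S_1|\le x$, $\mathbb Ee^x$ is bounded and $m_\ell\le3/\ell$. The Schauder–Tychonoff theorem gives a fixed point, at which $R\nu=\nu$ and $\Sigma=0$. ∎

## 4 Stability analysis

### 4.1 General formalism

The two tests of [1, Sect. 4] follow a perturbation along a chain of clauses with lengths $k_1,\dots,k_d$. Draw $\eta_0$ from the normalized intensity $\Lambda$. At step $i$, draw fresh copies $x_i,y_i$ of $x$, and let $P_i$ be a product of $k_i-2$ fresh samples of $\nu$. According to the relative sign of consecutive links, set
$$\eta_i=P_i\,\zeta(x_i+\phi_{i-1},y_i)\qquad\text{or}\qquad\eta_i=P_i\,\zeta(y_i,x_i+\phi_{i-1}).\tag{14}$$
The stability parameters are the exponential growth rates in $d$ of
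$$\lambda_d=\sum_{k_1,\dots,k_d}\ \prod_ik_i(k_i-1)\alpha_{k_i}\ \ \mathbb E\Big(\frac{\partial\eta_d}{\partial\eta_0}\Big)^2,$$
$$\mu_d=\sum_{k_1,\dots,k_d}\ \prod_i\frac{k_i(k_i-1)\alpha_{k_i}}2\ \ \mathbb E\prod_i\frac{P_i\,e^{\phi_{i-1}}}{e^{x_i+\phi_{i-1}}+e^{y_i}-1}.$$
In $\lambda_d$ each alternative in (14) has probability $\frac12$. In $\mu_d$ only the first is used. These are Eqs. (31) and (35)–(37) of [1], summed over clause lengths. Stability to iteration means that $\lambda_d$ decays exponentially, and stability to bug proliferation means that $\mu_d$ does.

Consider any nontrivial SP solution with $\Sigma\le0$, so that (11) holds.

### 4.2 Iteration stability

Both partial derivatives of $\zeta(x,y)$ have modulus at most $1-\zeta$. So in either case of (14),
$$\Big|\frac{\partial\phi_i}{\partial\phi_{i-1}}\Big|\le\frac{P_i(1-\zeta)}{1-P_i\zeta}\le P_i .$$
Hence $|\partial\eta_d/\partial\eta_0|\le e^{\phi_0}\prod_iP_i$. The factors are independent, and $\mathbb Ee^{2\phi_0}<\infty$ by Lemma 1. Therefore
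$$\limsup_{d\to\infty}\lambda_d^{1/d}\le\sum_kk^2\alpha_km_2^{k-2}=O(K^2\,0.6^K).\tag{15}$$

### 4.3 Stability to bug proliferation

The $i$-th factor inside the expectation in $\mu_d$ is at most $P_ie^{-x_i}$. These bounds are independent, with means $m_1^{k_i-2}e^{-w_1}$. Therefore
$$\limsup_{d\to\infty}\mu_d^{1/d}\le2e^{-w_1}\left(K^2\alpha\varepsilon+L^2b\varepsilon\right)=O(K^2e^{-\sqrt K}).\tag{16}$$

## 5 The satisfiability threshold

### 5.1 Clusters and free variables

Let $F$ consist of the $K$-clauses only, and let $M$ be their number. Here we allow $0\le a\le3$. From (1),
$$\ln2+\alpha\ln(1-\varepsilon)=\varepsilon(a+o(1)).$$
Call two assignments *close* if their distance is at most $d_0N$, where $d_0=\frac12(1-K^{-2})$. Let $H$ be the binary entropy function. Given $|M-\alpha N|\le N^{2/3}$, the expected number of pairs of solutions at distance $dN$ has exponential rate at most
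$$\ln2+H(d)+\alpha\ln\left(1-2\varepsilon+\varepsilon(1-d)^K\right)\le\varepsilon(a+o(1))+\Psi(d),\tag{17}$$
where $\Psi(d)=H(d)-(\ln2-4\varepsilon)\left(1-(1-d)^K\right)$. We bound $\Psi$ in three ranges.

- For $d\le K^{-3}$, use $H(d)\le d\ln(e/d)$ and $1-(1-d)^K\ge Kd(1-Kd/2)$. This gives $\Psi\le d\,[\ln(e\varepsilon/d)+1/K]$.
- For $K^{-3}\le d\le K^{-1/2}$, use $H(d)\le4d\ln K$ and $1-(1-d)^K\ge\frac12d\sqrt K$. This gives $\Psi\le-d$.
- For $K^{-1/2}\le d\le d_0$, we have $\Psi\le-\frac12K^{-4}+4\varepsilon+e^{-\sqrt K}$.

Consequently
$$\Psi\le\varepsilon(1+o(1))\ \text{ on }[0,d_0],\qquad\Psi\le-K\varepsilon\ \text{ on }[K\varepsilon,d_0].\tag{18}$$
So w.h.p. any two close solutions are within distance $K\varepsilon N$. Closeness is then an equivalence relation on solutions, and we call its classes *clusters*.

A clause *supports* a variable under $\sigma$ if that variable carries its only true literal. Let $U(\sigma)$ be the set of *free* variables, those supported by no clause of $F$, and put $u=|U|$.

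Define $\mathbb E_\sigma X=\mathbb E[(1-\varepsilon)^{-M}\mathbf 1_{\sigma\models F}X]$. This is expectation under a probability law in which the clauses satisfied by $\sigma$ form a Poisson process, with intensity multiplied by $1/(1-\varepsilon)$. Under this law the variables are free independently, each with probability
$$p=e^{-K\alpha\varepsilon/(1-\varepsilon)}=\varepsilon(1+o(1)).$$
Markov's inequality and the concentration of $M$ show that, for nonnegative $X_\sigma$, w.h.p.
$$\sum_{\sigma\models F}X_\sigma\le e^{N\varepsilon(a+o(1))}\;2^{-N}\sum_\sigma\mathbb E_\sigma X_\sigma.\tag{19}$$

Let $B_\rho(\sigma)$ count the solutions within distance $\rho N$ of $\sigma$. We claim that for $\rho\le K\varepsilon$,
$$\mathbb E_\sigma[B_\rho\mid U]\le e^{K^3\varepsilon^2N}\sum_{j\le\rho N}\binom uj.\tag{20}$$
Suppose that flipping a set $I$ of at most $\rho N$ variables gives a solution. Then every clause supporting some $i\in I\setminus U$ contains another variable of $I$. One such clause does so with probability at most $K^2\varepsilon$. The number of clauses supporting $i$ is Poisson with mean $-\ln p$, conditioned to be positive. So all of them do so with probability at most
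$$\frac{p\,(p^{-K^2\varepsilon}-1)}{1-p}\le K^3\varepsilon^2 .$$
These events are independent for different $i$. Summing over $I$ gives (20).

### 5.2 Upper bound

In each cluster choose a solution with the largest number of true variables. All its free variables are true, since a free variable can be flipped. Let $Z_F$ be the number of solutions, and fix $m\in(0,1]$. Then w.h.p.
$$Z_F^m\le\sum_{\sigma\models F}\mathbf 1\{\sigma\text{ is true on }U(\sigma)\}\,B_{K\varepsilon}(\sigma)^m .$$
Apply (19), then Jensen's inequality and (20). This gives, w.h.p.,
$$Z_F^m\le e^{N\varepsilon(a+o(1))}\left(1-p+2^{m-1}p\right)^N=e^{N\varepsilon(a-1+2^{m-1}+o(1))}.$$
For $a\ge\ln2$ take $m=1$. For $\frac12<a<\ln2$ take $2^{m-1}=z_a$. In both cases $Z_F\le e^{N\varepsilon(b_c(a)+o(1))}$.

A given assignment satisfies all long clauses with probability $e^{-b\varepsilon N}$. *The mixed formula is therefore w.h.p. unsatisfiable for fixed $b>b_c(a)$.*

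### 5.3 Exchanging short clauses for long ones

For the lower bound, we must control the risk that one clause destroys nearly all solutions. We begin with a small reserve of 2-clauses and remove them as the other clauses are added. Put $\gamma=\varepsilon/K$, and let $G_j$ be an independent formula of 2-clauses with density $j\gamma$.

Given weights $W(\sigma)\ge0$, set
$$Z=\sum_\sigma W(\sigma),\qquad\omega=\frac Z{1+Z},\qquad f=(1+Z)^{-\theta},\qquad\theta=\frac1K .$$
Let $\langle\cdot\rangle_\ell$ denote the sum over $(\sigma^1,\dots,\sigma^\ell)$ with weight $\prod_i\big(W(\sigma^i)/(1+Z)\big)$. Its total mass is $\omega^\ell$. If the $\ell$ assignments all agree on exactly $AN$ variables, a random $k$-clause is violated by all of them with probability
$$p_k=2^{-k}\binom{AN}k\Big/\binom Nk,\qquad\text{so}\qquad p_k\le(A/2)^k,\quad p_k\le(A/2)^{k-2}p_2 .\tag{21}$$

Write $(1-X)^{-\theta}=\sum_{\ell\ge0}c_\ell X^\ell$. The $c_\ell$ are positive and decreasing, with $c_1=\theta$ and $c_2=\frac12\theta(1+\theta)$. Deleting the assignments which violate a random $k$-clause increases $f$ on average by
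$$\Delta_k=f\sum_{\ell\ge1}c_\ell\langle p_k\rangle_\ell .$$
When clauses act only by deletion, the derivative of $\mathbb Ef$ in their density is $N\,\mathbb E\Delta_k$. We shall also use
$$f\sum_{\ell\ge2}c_\ell\,\omega^{\ell-2}\le f\,(1-\omega)^{-\theta}=1.\tag{22}$$

**Lemma 5.** *Let $\mathcal S$ be a random set of assignments, independent of the clauses below. Assume that each point of $\mathcal S$ has at most $e^{s_0N}$ points of $\mathcal S$ within distance $\rho N$. Let $j\ge1$, and assume that w.h.p. at least $e^{s_1N}$ points of $\mathcal S$ satisfy $G_j$. Let $D>0$ and $s_2$ obey*
$$D\Big(\frac{1-\rho}2\Big)^{k-2}\le\gamma,\qquad s_0<s_2<s_1-D2^{-k}.$$
*Then w.h.p. at least $e^{s_2N}$ points of $\mathcal S$ satisfy both $G_{j-1}$ and independent $k$-clauses of density $D$.*

*Proof.* At time $\tau\in[0,D]$, use $k$-clauses of density $\tau$ and 2-clauses of density $(j-\tau/D)\gamma$. Give each point of $\mathcal S$ which satisfies them the weight $\exp(-N[s_2+(D-\tau)2^{-k}])$. By hypothesis $\mathbb Ef\to0$ at $\tau=0$. Moreover
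$$\frac1N\frac{d}{d\tau}\mathbb Ef=\mathbb E\Big[\Delta_k-\theta2^{-k}f\omega-\frac\gamma D\Delta_2\Big].$$
The second term cancels the $\ell=1$ term of $\Delta_k$. By (21), the third term dominates the contribution of all tuples in which $\sigma^1$ and $\sigma^2$ are more than $\rho N$ apart. The remaining pairs have mass at most $e^{(s_0-s_2)N}$, and by (22) their tuples contribute at most this much. So $\mathbb Ef\to0$ at $\tau=D$ as well, and w.h.p. $Z\ge1$. ∎

### 5.4 Solutions with few free variables

**Lemma 6.** *Fix $z\in[\frac12,1]$, and let $F$ have the density $\alpha_1$ given by $a=3$. Then w.h.p.*
$$\sum_{\sigma\models F\wedge G_2}z^{u(\sigma)}\ge e^{N\varepsilon(2+z-o(1))},$$
*where free variables are defined with respect to $F$ alone.*

*Proof.* At time $\tau\in[0,\alpha_1]$, use $K$-clauses of density $\tau$ and 2-clauses of density $(3-\tau/\alpha_1)\gamma$. Give each solution the weight $z(\tau)^{u(\sigma)}/\Omega(\tau)$, where $u$ refers to the current $K$-clauses and
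$$z(\tau)=1-(1-z)e^{-\kappa(\alpha_1-\tau)},\qquad\kappa=K\varepsilon(1-K^{-2}),$$
$$\Omega(\tau)=(2z(0))^Ne^{-N(10\gamma+r\tau)},\qquad r=\varepsilon+\tfrac12(1+\theta)e^{1/K}\varepsilon^2 .$$
Since $e^{-\kappa\alpha_1}=\varepsilon(1+o(1))$, we have uniformly in $\tau$
$$\tfrac1N\ln\Omega(\tau)=\ln2+\tau\ln(1-\varepsilon)-\varepsilon(1-z+o(1)).\tag{23}$$
It therefore suffices to show that $\mathbb Ef\to0$ at $\tau=\alpha_1$.

At $\tau=0$ the 2-clauses have density below one, so they are w.h.p. satisfiable [20]. They involve at most $7\gamma N$ variables w.h.p. Hence $Z\ge2^{-7\gamma N}e^{10\gamma N}$ w.h.p., and $\mathbb Ef\to0$ at $\tau=0$.

*Close pairs.* Let $\chi=\langle\mathbf 1_{\rm close}\rangle_2$. It is at most $1$, and at most $\Omega^{-2}$ times the number of close pairs of solutions of the $K$-clauses. For $d\le\frac12$ we have $1-2\varepsilon+\varepsilon(1-d)^K\ge(1-\varepsilon)^2$, so the first moment bound on this ratio is largest at $\tau=\alpha_1$, up to the error in (23). Given $|M-\tau N|\le N^{2/3}$, (17), (18) and (23) bound its exponential rate by
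$$\varepsilon\big(3+1-2(2+z)+o(1)\big)\le-\varepsilon/2 .$$
The excluded values of $M$ have superpolynomially small probability. Hence $N\sup_\tau\mathbb E\chi\to0$.

*Effect of a new clause.* Put $g=1/z(\tau)-1\in[0,1]$. A new $K$-clause multiplies $1+Z$ by $1-X+gY$. Here $X$ is the $\langle\cdot\rangle_1$-mass of the assignments which violate it, and $Y$ is the mass of those for which it supports a free variable. Since $1-X+gY\ge(1-X)(1+gY)$,
$$(1-X+gY)^{-\theta}-1\le\big[(1-X)^{-\theta}-1\big]+\big[(1+gY)^{-\theta}-1\big]\le\big[(1-X)^{-\theta}-1\big]-\theta gY+\theta gY^2 .$$
Let a bar denote the average over the new clause. Then $\overline Y=K\varepsilon\langle u\rangle_1/N$.

Suppose that $\sigma,\sigma'$ are not close and that the clause supports a given variable under $\sigma$. It can support a variable under $\sigma'$ only if $\sigma$ and $\sigma'$ agree on at least $K-2$ of its other variables. This has conditional probability at most $K\,0.6^{K-2}\le K^{-2}$. Hence $\overline{Y^2}\le K^{-2}\overline Y+\chi$.

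Since $z'(\tau)/z(\tau)=-\kappa g$, the explicit time dependence of the weights contributes $\theta f\,[g(1-K^{-2})\overline Y-r\omega]$ to $N^{-1}df/d\tau$. The terms in $\overline Y$ cancel, leaving
$$\frac1N\frac d{d\tau}\mathbb Ef\le\mathbb E\Big[\Delta_K-\theta rf\omega-\frac\gamma{\alpha_1}\Delta_2+\chi\Big].$$

We split $\Delta_K$ into three parts.

- Pairs which are not close have $A\le\frac12(1+K^{-2})$, so $p_K\le e^{1/K}\varepsilon^2$. Together with the term $\ell=1$, they contribute at most $\theta rf\omega$.
- Suppose $\ell\ge3$ and no two of $\sigma^1,\sigma^2,\sigma^3$ are close. A variable on which these three are not unanimous counts in two of their distances, so $A\le1-\frac32d_0\le\frac27$. By (21), these tuples contribute at most $7^{2-K}\Delta_2\le(\gamma/\alpha_1)\Delta_2$.
- By (22), all other tuples contribute at most $3\chi$.

Thus $\frac d{d\tau}\mathbb Ef\le4N\,\mathbb E\chi$, which tends to zero uniformly in $\tau$. ∎

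### 5.5 Lower bound and threshold values

Fix $a\in(\frac12,1]$ and $0<b<b_c(a)$; the case $b=0$ follows by monotonicity. Choose $z=1$ if $a>\ln2$, and $z$ slightly below $z_a$ otherwise. By (2), there is a small fixed $\delta>0$ such that
$$s_*:=a-1+z-z\ln z-2\delta>\max(z\ln2+2\delta,\ b+\delta).\tag{24}$$
Let $F$ be as in Lemma 6. Call a solution of $F$ *good* if
$$|u-z\varepsilon N|\le\delta\varepsilon N,\qquad B_{K\varepsilon}\le2^ue^{\delta\varepsilon N},\qquad B_{\varepsilon/\sqrt K}\le e^{\delta\varepsilon N}.$$

Tilt the law of $\mathbb E_\sigma$ by $z^u$. The normalizing factor is $e^{N\varepsilon(z-1+o(1))}$, and $u$ becomes binomial with mean $(z+o(1))\varepsilon N$. The conditional law given $U$ is unchanged. Apply Chernoff's bound to the first condition, and Markov's inequality with (20) to the other two. For the third, note that $\sum_{j\le\varepsilon N/\sqrt K}\binom uj\le e^{o(\varepsilon)N}$ when $u\le2\varepsilon N$. The tilted probability of not being good is thus at most $e^{-c\varepsilon N}$, for some $c=c(\delta)>0$.

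By (19), the solutions which are not good have total weight at most $e^{N\varepsilon(2+z-c+o(1))}$ w.h.p. This is negligible in Lemma 6. A good solution has weight at most $z^{(z-\delta)\varepsilon N}$, and $|\ln z|\le\ln2<1$. So w.h.p. at least
$$e^{N\varepsilon(2+z-z\ln z-\delta)}$$
good solutions satisfy $G_2$.

Let $\mathcal S$ be the set of good solutions. We take it empty in the unlikely event that two close solutions are more than $K\varepsilon N$ apart. Now apply Lemma 5 twice.

1. Add the remaining $K$-clauses, with $D=3-a$, $\rho=\frac13$, $s_0=\varepsilon(z\ln2+2\delta)$ and $s_2=\varepsilon s_*$. The hypotheses hold by (24) and $3\cdot3^{2-K}\le\gamma$. So w.h.p. at least $e^{N\varepsilon s_*}$ points of $\mathcal S$ satisfy these clauses and $G_1$.
2. Restrict $\mathcal S$ to the points which satisfy the new $K$-clauses. Add the $L$-clauses, with $D=\beta$, $\rho=\varepsilon/\sqrt K$, $s_0=\delta\varepsilon$ and $s_1=\varepsilon s_*$. Here $D(\frac{1-\rho}2)^{L-2}=O(\varepsilon e^{-\sqrt K})\le\gamma$, and (24) leaves room for $s_2$.

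The reserve of 2-clauses is now empty. *The mixed formula is therefore w.h.p. satisfiable for fixed $b<b_c(a)$.*

| $z_a$ | cavity value $a$ | threshold $b_c(a)$ | ratio |
|---|---|---|---|
| $\downarrow0.5$ | 0.500 | 0.347 | 1.443 |
| 0.6 | 0.509 | 0.416 | 1.225 |
| 0.7 | 0.536 | 0.485 | 1.104 |
| 0.8 | 0.576 | 0.555 | 1.039 |
| 1 | 0.693 | 0.693 | 1 |

Table 1. Predicted and true critical densities of long clauses, in units of $2^{L-K}$, in the limit $K\to\infty$.

## 6 Conclusions

We collect the results for the ensemble (1). The first theorem follows from Lemma 1, Propositions 3 and 4, and Eqs. (15,16). The second was proved in Sects. 5.2 and 5.5.

**Theorem 1.** *Fix $a\in(\frac12,1]$. There is a sequence $\delta_K\to0$ such that the following hold for all large $K$.*

1. *For some $b$ with $|b-a|\le\delta_K$, there is a nontrivial SP solution with $\Sigma=0$.*
2. *For $0\le b<a-\delta_K$, every nontrivial trial law, and hence every nontrivial SP solution, has $\Sigma>0$. This remains true if $\alpha$ is lowered to any positive value.*
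3. *For $0\le b\le2$, every nontrivial SP solution with $\Sigma\le0$ is stable to iteration and to bug proliferation. The two stability parameters are $O(K^2\,0.6^K)$ and $O(K^2e^{-\sqrt K})$.*

**Theorem 2.** *Fix $a\in(\frac12,1]$ and $b\in[0,2]$, and let $K\ge K_0(a,b)$. The formula is w.h.p. satisfiable if $b<b_c(a)$, and w.h.p. unsatisfiable if $b>b_c(a)$.*

For $\frac12<a<\ln2$, the limiting ratio of the cavity value to the threshold is
$$\frac a{b_c(a)}=1+\frac{1/z_a-1+\ln z_a}{\ln2}>1 ,$$
and it increases to $1/\ln2$ as $a\downarrow\frac12$. The procedure of [1], which is exact for every single clause length $K\geq3$, thus fails for two lengths even when both of its tests are passed.

The failure persists if one fixes the proportion of long clauses and varies the total density. For $b_c(a)<b<a$ the formula is unsatisfiable, while every nontrivial trial law has positive complexity along the whole segment from the origin to $(\alpha,\beta)$. In that parametrization the relative error is only of order $2^{-K}$.

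We have not optimized $L$ or $K_0$. It remains open whether a stable SP solution can fail when the two lengths are comparable.

## A Broad distributions

We prove the second case of Lemma 2, so $m_2>0.3$. Put $\delta=10\ln K/K$. Let $j\ge2$ be the last index with $m_j\ge(1-\delta)m_2$, and let
$$Q=\sum_{\ell=2}^j\frac{w_\ell}\ell\ge\frac{w_2}2 .$$
By (4), $w_{j+1}\le K^{-9}w_2\le\min(3K^{-8},\,2K^{-9}Q)$. Hence (7) and the definition of $T_\ell$ give
$$\sum_{\ell>j}T_\ell\ge-O(K^{-8})\,Q,\qquad\sum_{\ell=2}^jT_\ell\ge2\sum_{\ell=2}^j\frac{w_\ell}\ell\big[(1-2\delta)m_2-n_\ell\big].\tag{25}$$
It suffices to show that $\sum_{\ell\ge2}T_\ell\ge Q/(20\sqrt K)$.

If $m_2\le\frac12(1-\delta)$, then $w_2\le3K^{-8}$, and (8) gives $n_\ell\le n_2\le0.26$ for $\ell\ge2$. The last sum in (25) is then at least $Q/20$, which is enough.

Suppose instead that $m_2>\frac12(1-\delta)$. Then
$$\sum_{\ell=2}^jT_\ell\ge\sum_{\ell=2}^j\frac{w_\ell}\ell(1-2n_\ell)-3\delta Q .\tag{26}$$
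Replace every survey $\eta$ by $\min(\eta,\eta_*)$, where $\eta_*=2^{-1/(j+1)}$, and mark the resulting quantities with a tilde. We have
$$\tfrac12w_\ell\le\tilde w_\ell\le w_\ell\quad(\ell\le j),\qquad\sum_{\ell>j}\frac{\tilde w_\ell}\ell\le\frac{w_{j+1}}{(j+1)(1-\eta_*)}\le2w_{j+1}.$$
Also $\Lambda(\eta>\eta_*)\le2w_{j+1}$, so $|n_\ell-\tilde n_\ell|\le2w_{j+1}$.

Identity (5), applied to $\tilde\Lambda$, reads
$$\mathbb E\ln\cosh\frac{\tilde x-\tilde y}2=\sum_{\ell\ge2}\frac{\tilde w_\ell}\ell(1-2\tilde n_\ell).$$
Since $n_\ell\le\frac12$, it follows that
$$\sum_{\ell=2}^j\frac{w_\ell}\ell(1-2n_\ell)\ge\mathbb E\ln\cosh\frac{\tilde x-\tilde y}2-O(K^{-8})\,Q.\tag{27}$$

Let $V$ be the sum of the truncated surveys in the first Poisson process minus their sum in the second. It is symmetric, and $\mathbb EV^2=2\tilde w_2\le6K$. Put $q=1/(4\sqrt K)$. We use the inequality $\ln\cosh t\ge tv-v^2$, valid for $|v|\le1$, with $v=\sin(qV)$. The Mecke formula gives
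$$\mathbb E\ln\cosh\frac{\tilde x-\tilde y}2\ge\mathbb E\cos(qV)\int\phi\,\sin(q\eta)\,d\tilde\Lambda-2q^2\tilde w_2 .$$
Here $\mathbb E\cos(qV)\ge\frac{13}{16}$ and $\sin(q\eta)\ge0.9\,q\eta$. Moreover
$$J=\int\phi\,\eta\,d\tilde\Lambda=\sum_{\ell\ge2}\frac{\tilde w_\ell}{\ell-1}\ge\max\big(\tilde w_2,\tfrac12Q\big).$$
The expectation of $\ln\cosh$ is therefore at least $\frac12qJ\ge Q/(16\sqrt K)$. Since $\delta=o(K^{-1/2})$, combining this with (25)–(27) completes the proof. ∎
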